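# Beyond the Mixing Time: The Score Complexity of Discrete Diffusion Models on Arbitrary Graphs via a Multiscale Learning Framework

Claude

*Autonomous unpublished manuscript*

## Abstract

A discrete diffusion model can be built from any symmetric rate matrix on a finite set $\mathbb X$. In this generality, uniformization uses about $\kappa$ score evaluations, where $\kappa$ is the mixing time of the forward process counted in jumps. This number can exceed $|\mathbb X|$. We show that slow mixing is polynomially costly only through the score error. For every symmetric rate matrix and every data distribution, we construct a sampler that, at fixed total variation accuracy, uses
$$L^{O(1)}\,e^{O(\sqrt{\log\kappa\,\log L})}\,(1+\epsilon\kappa)$$
evaluations, where $L\asymp\log(\kappa|\mathbb X|)$ and $\epsilon$ is the score-entropy loss. The term $\epsilon\kappa$ is necessary for every sampler. Hence the worst-case complexity is $\kappa^{o(1)}(1+\epsilon\kappa)$ whenever $\log|\mathbb X|=\kappa^{o(1)}$. No product structure, curvature, or regularity of the score is assumed. The sampler learns the log-density near its current state on a hierarchy of time scales, and then crosses long stretches of the graph without calling the network.

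## 1 Introduction

Ren, Chen, Rotskoff and Ying (2025) analyzed discrete diffusion models for an arbitrary symmetric rate matrix. Let $\overline D$ be the largest exit rate and $\rho$ the modified log-Sobolev constant. Their best sampler, uniformization, takes $\widetilde O(\overline D/\rho)$ steps. This is the number $\kappa$ of jumps that the forward process is allowed in order to mix. For product chains on $[S]^d$, they read this bound as $\widetilde O(d)$ and conjectured that it is optimal. Later work has concentrated on that dependence on $d$.

Their general theorem raises a different question. On a cycle, $\kappa\asymp|\mathbb X|^2$. On a lattice, $\kappa$ diverges in the continuum limit, although the limiting Gaussian model is cheap to sample. Bottlenecks can make $\kappa$ arbitrarily large. *Is the mixing time of the forward process the price of running it backward?*

A sampler that evaluates the score at every state it visits needs $\Omega(\sqrt\kappa)$ evaluations on a cycle. On lattices, $\tau$-leaping reuses one score at many states by translation. A general graph has no translations, and its score may be large on rare edges at unknown locations. We show that an accurate score can nevertheless be reused on every graph.

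### 1.1 Contributions

- **A sampler for every symmetric rate matrix** (Theorem 4.3). For $\epsilon\le1/\kappa$, fixed accuracy and every $\alpha\in(0,1)$, it uses at most $\kappa^\alpha L^{O(1/\alpha)}$ evaluations.
- **The optimal exponent of the mixing time** (Corollary 4.5). An elementary example forces $\Omega(\epsilon\kappa)$ evaluations. At loss $\epsilon=\kappa^{-a}$, the worst-case cost is therefore $\kappa^{(1-a)_++o(1)}$ when $\log|\mathbb X|=\kappa^{o(1)}$.
- **A multiscale learning bound for heat flows** (Proposition B.3). Refining the time scale by any factor $R$ multiplies the total $\ell^1$ error of a learned local model by only $O(L^2)$, up to additive terms.

These results concern the number of score evaluations. The computation between evaluations uses the heat kernel of the known rate matrix, and it is not efficient on exponentially large state spaces.

### 1.2 Related Works

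**Theory of discrete diffusion models.** Early guarantees are due to Campbell et al. (2022) and Chen and Ying (2024). For uniform noise on $[S]^d$, Dmitriev et al. (2026a) proved a sharp bound, linear in $d$, for $\tau$-leaping. Dmitriev et al. (2026b) and Chen and Wang (2026) obtained bounds in terms of dual total correlation, and the latter also proved an $\widetilde\Omega(\sqrt d)$ lower bound. These works use the product structure. For uniform noise, $\kappa$ is at most about $\log|\mathbb X|$, and we do not improve on them. For general rate matrices, the closest work is Ren et al. (2025).

**Theory of continuous diffusion models.** Benton et al. (2024) proved a nearly linear upper bound in the dimension, and Xun and Price (2026) proved an $\widetilde\Omega(\sqrt d)$ lower bound. Chen et al. (2026) closed the gap. They tune the noise of the sampler to trade evaluations against score error, and our parameter $\zeta$ plays the same role.

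**Techniques.** The discrete probability flow is due to Zhang et al. (2023). Adding reversible noise to such flows is studied by Campbell et al. (2024) and Yuan et al. (2026). We also use correlated sampling with exponential clocks (Kleinberg and Tardos, 2002; Buchbinder et al., 2013). Our recursion was inspired by the repeated approximation of harmonic functions on shrinking domains (Bebendorf and Hackbusch, 2003) and by the entropy method of Benjamini et al. (2015).

## 2 Preliminaries

### 2.1 Discrete Diffusion Models

Let $Q=(Q_{xy})$ be a symmetric irreducible rate matrix on $\mathbb X$, with $|\mathbb X|\ge2$ and $-Q_{xx}\le\overline D$. Put $P_t=e^{tQ}$. The forward process $X_t$ has law $p_t=P_tp_0$. We write
$$f_t=\log p_t,\qquad s_t(x,y)=\frac{p_t(y)}{p_t(x)},\qquad \nabla g(x,y)=g(y)-g(x).$$
Sums weighted by $Q_{xy}$ omit the diagonal. The symbols $C$ and $\lesssim$ involve only absolute constants.

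A *score evaluation* at $(t,x)$ returns positive estimates $\widehat s_t(x,y)$ for all neighbors $y$ of $x$. A sampler knows $Q$ and sees the data only through evaluations, which it may choose adaptively. The score-entropy loss (Lou et al., 2024) at time $t$ is
$$\mathrm{SE}_t=\sum_{x,y}p_t(x)Q_{xy}\Big(\widehat s_t-s_t-s_t\log\frac{\widehat s_t}{s_t}\Big)(x,y).$$

### 2.2 Cost of Existing Samplers

For a time horizon $T$, set $\kappa=\overline DT$. Ren et al. (2025, Theorems 4.7 and 4.9) take $T\asymp\rho^{-1}\log(\epsilon^{-1}\log|\mathbb X|)$ and impose boundedness and continuity assumptions on the score. They reach KL error $O(\epsilon)$ with $O(\kappa^2/\epsilon)$ steps of $\tau$-leaping, or $O(\kappa)$ expected steps of uniformization.

## 3 Multiscale Formulation of Discrete Diffusion Models

Rescale time so that $\overline D=1$ and $T=\kappa$. For a target accuracy $\eta$ and a loss bound $\epsilon$, define
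$$\Gamma=\frac{|\mathbb X|\kappa^2}{\eta^2},\qquad L=\log(2\Gamma^2),\qquad R=\big\lceil e^{\sqrt{\log\kappa\log L}}\big\rceil,$$
$$B=\frac{L^2}{\eta^2},\qquad \bar\epsilon=2\epsilon+\frac{5\eta^2}\kappa,\qquad\zeta=\frac{\bar\epsilon}{\eta^2}.$$
The sampler replaces every value $\widehat s$ by $\min(\widehat s,\Gamma)$. Below, $C_0$ and $C_1$ are sufficiently large absolute constants.

### 3.1 Blocks and Anchors

Fix an *epoch* $[\theta,2\theta]$. If $\theta<8R$, put $K=0$; then there are no levels to construct. Otherwise, let $K$ be the largest integer with $R^K\le\theta/8$. Put $h_k=R^{K-k}$ for $0\le k\le K$, and draw $U$ uniformly from $[0,h_0)$.

The *level-$k$ blocks* are the intervals $[U+jh_k,U+(j+1)h_k)$, $j\in\mathbb Z$. Each block of level $k<K$ has $R$ children. For a time $t$, let $[\tau_k,\tau_k+h_k)$ be the level-$k$ block containing $t$. Its *anchor* $a_k$ is a state that plays the role of $X_{\tau_k+h_k}$.

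Given $a_1,\dots,a_k$, we learn corrections $\varphi_1,\dots,\varphi_k:\mathbb X\to\mathbb R$ in turn. They define a local model of $f_t$, up to an additive constant:
$$g^0_t=0,\qquad g_t^k=\sum_{j=1}^kP_{t-\tau_j}\varphi_j .$$

### 3.2 Learning a Correction

**Algorithm 1 (Correction at level $k$).** Write $\tau=\tau_k$, $h=h_k$, $b=a_k$ and $\Delta=\tau_k-\tau_{k-1}$. If $\Delta=0$, return $\varphi_k=0$ and $\gamma_k=0$. Otherwise proceed as follows.

1. Generate $m=\lceil C_0R^2L\rceil$ independent pairs $(W,Y)$. For each pair, start at $b$ and run, for $r\in[0,h]$, the chain with rates $Q_{xy}\varrho_r(x,y)$, where
$$\varrho_r(x,y)=\big(1-P_r(b,y)/P_r(b,x)\big)_+ .$$
Let $W$ be its endpoint. Inspect each jump $x\to y$ independently with probability $\pi=\min(1,m'\varrho_r(x,y))$, where $m'=4\cdot10^4R^4L$. Put
$$Y=-\sum_{\text{inspected}}\pi^{-1}\big(\log\widehat s_\tau(y,x)+\nabla g^{k-1}_\tau(x,y)\big).$$
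2. For $\lambda=(\lambda_0,(\lambda_z)_{z\in\mathbb X})$, define
$$r_z(y)=\frac{P_\Delta(y,z)}{P_{\Delta+h}(b,z)},\qquad\psi_\lambda=\lambda_0+\sum_z\lambda_z\big(\min(r_z,2)-1\big).$$
3. Minimize $m^{-1}\sum_i|Y_i-\psi_\lambda(W_i)|+\|\lambda\|_1/R$ subject to $\|\lambda\|_1\le2\cdot5^{k-1}L$. Return $\varphi_k=\psi_\lambda$ and $\gamma_k=\|\lambda\|_1$.

Note that $\|\varphi_k\|_\infty\le\gamma_k$.

The reason for this dictionary is as follows. The residual left by the parent block nearly solves the heat equation, so it is nearly a signed mixture of heat kernels. Left uncorrected, it could produce a total error over the $R$ children that is $\sqrt R$ times the parent's error. The dictionary contains the bounded part of each kernel's increment. Only the spikes $(r_z-2)_+$ remain, and an entropy identity bounds their total by $O(L)$ times the parent's error.

### 3.3 Leaps and Steps

Fix $t$ and put $\alpha_k=\tau_k+h_k-t$. The successive conditional laws of the anchors, given $X_t=x$, are
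$$\pi_1(z\mid x)=P_{\alpha_1}(x,z),\qquad\pi_k(z\mid x,a)=\frac{P_{\alpha_k}(x,z)P_{\alpha_{k-1}-\alpha_k}(z,a)}{P_{\alpha_{k-1}}(x,a)}.$$
Draw independent standard exponential clocks $E_{k,z}$. Let $a_k(x)$ be the state $z$ that minimizes $E_{k,z}/\pi_k(z\mid x,a_{k-1}(x))$. For each fixed $x$, these anchors have exactly the laws above.

A *$k$-cell* is a class of states sharing the same $(a_1,\dots,a_k)$. Each $k$-cell receives one correction from Algorithm 1. Set $w_k(x,y)=\nabla P_{t-\tau_k}\varphi_k(x,y)$ if $x$ and $y$ share a $k$-cell, and $w_k(x,y)=0$ otherwise. Define
$$\beta_k=\min(1,B|w_k|),\qquad u_k=(1-\beta_k)w_k^+,$$
$$\mathrm{in}_k(x)=\sum_yQ_{xy}w_k^+(y,x),\qquad M_k(x)=\max\Big\{\mathrm{in}_k(x),\ \sum_yQ_{xy}w_k^+(x,y)\Big\}.$$

The *frozen chain at time $t$* has two kinds of transitions from $x$.

- A **level-$k$ leap** occurs at rate $M_k(x)-\sum_yQ_{xy}u_k(y,x)$. During a leap, the particle repeatedly moves from its current state $x'$ to $y$ with probability $Q_{x'y}u_k(x',y)/M_k(x')$, and stops with the remaining probability. It stays in its cell and strictly increases $P_{t-\tau_k}\varphi_k$, so it terminates. A leap takes no time and no evaluations.
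- A **step** to $y$ occurs at the following rate, with $s=\widehat s_t(x,y)$:
$$Q_{xy}\Big\{\Big[s-1-\sum_{k=1}^K\big(u_k(x,y)-s\,u_k(y,x)\big)\Big]_++\zeta(1+s)\Big\}.\tag{3.1}$$

Leaps carry the part of the probability flow that the model predicts. Steps carry the rest, together with enough noise to tolerate the score error. Computing all rates at $x$ takes one evaluation and at most $K$ calls to Algorithm 1.

## 4 Error and Complexity Analysis

### 4.1 Algorithm

Put $J=\eta^{-2}R^2L^{C_1(1+\log_R\kappa)}(1+\epsilon\kappa)$ and $n=\lceil JL^3/\eta^4\rceil$.

**Algorithm 2 (Multiscale sampler).**

1. Draw the initial state uniformly from $\mathbb X$.
2. For $\theta=\kappa/2,\kappa/4,\dots$, as long as $\theta\ge\eta$, split $[\theta,2\theta]$ into $n$ *windows* of length $\delta=\theta/n$. Process all windows from the latest to the earliest.
3. In each window, draw $t$ uniformly, together with fresh $U$ and fresh clocks. Simulate the frozen chain at time $t$ exactly for duration $\delta$. Compute a cell's correction when the cell is first visited, and keep it until the window ends.
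4. Output the final state. If the total number of transitions ever exceeds $J/\eta$, stop and output the current state.

### 4.2 Assumptions

Let $\eta\in(0,1/2]$ and $\kappa=\overline DT\ge2$. The sampler is given $Q,T,\eta$ and $\epsilon$.

**Assumption 4.1 (Horizon).** $\mathrm{TV}(p_T,\mathrm{Unif}(\mathbb X))\le\eta$.

This holds for all $p_0$ when $T\ge\rho^{-1}\log(\eta^{-2}\log|\mathbb X|)$, by exponential decay of relative entropy and Pinsker's inequality.

**Assumption 4.2 (Score accuracy).** $\int_{\eta/\overline D}^T\mathrm{SE}_t\,dt\le\epsilon$.

This is Assumption 4.6′ of Ren et al. (2025). Their boundedness and continuity assumptions are not needed.

### 4.3 Main Results

**Theorem 4.3 (Upper bound).** *Let $Q$ be any symmetric irreducible rate matrix and $p_0$ any distribution. Under Assumptions 4.1 and 4.2 with $\epsilon\le\eta^2$, the output law $\widehat q$ of Algorithm 2 satisfies $\mathrm{TV}(\widehat q,p_0)\le C\eta$. The expected number of score evaluations is at most*
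$$\eta^{-6}L^{C}\exp\big(C\sqrt{\log\kappa\,\log L}\big)\,(1+\epsilon\kappa),\qquad L\asymp\log(|\mathbb X|\kappa/\eta).$$

**Theorem 4.4 (Lower bound).** *Suppose that $\epsilon\le1$ and $\epsilon\kappa\ge C\log(1/\eta)$. There is a symmetric rate matrix with $\overline D=1$ and $|\mathbb X|\le\kappa$ for which Assumption 4.1 holds at $T=\kappa$ for every $p_0$, and which has the following property. Any sampler that attains total variation error $1/4$ whenever Assumption 4.2 holds makes $\Omega(\epsilon\kappa/\log(1/\eta))$ expected evaluations on some instance.*

The proofs are in Appendix C. Together, the two theorems give the following.

**Corollary 4.5.** *Fix a sufficiently small $\eta$, let $\epsilon\le\eta^2$, and let $\log\kappa\le H\le\kappa^{o(1)}$. Among symmetric models with $\log|\mathbb X|\le H$ that satisfy both assumptions, the optimal worst-case number of evaluations for error $C\eta$ is*
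$$\kappa^{o(1)}(1+\epsilon\kappa).$$

Uniformization is thus optimal at constant loss, and can be improved by a polynomial factor at any polynomially small loss. Every connected graph with unit rates admits $\kappa\le|\mathbb X|^{O(1)}$ for fixed $\eta$. At loss $1/\kappa$, every such graph therefore needs only $\exp\big(O(\sqrt{\log|\mathbb X|\log\log|\mathbb X|})\big)$ evaluations.

**Remark 4.6 (Symmetry cannot simply be dropped).** Take a directed path $v_0\to\dots\to v_M$ with $v_M$ absorbing. For each $1\le j<M$, add a separate directed path of $j$ edges from a new state $z_j$ to $v_j$. Give all edges rate one, so that the chain converges in time $O(M)$.

Consider the score that, at a non-absorbing state $i$ edges from the sources, assigns $i/t$ to the predecessor on that state's own path and zero to any other. For $p_0=\delta_{z_j}$, it is exact wherever $p_t>0$, except at $v_j$. The exact score at $v_M$ does not depend on $j$. After correcting the answer at $v_j$, the loss is zero, yet finding $j$ takes $\Omega(M)$ evaluations.

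## 5 Conclusion

We have determined the exponent with which the mixing time enters the worst-case score complexity of symmetric discrete diffusion. With sufficiently accurate scores, that exponent is zero. We do not know whether $e^{O(\sqrt{\log\kappa\log L})}$ can be replaced by a power of $L$. It is also open for which large graphs the computation between evaluations can be made efficient.

## Appendix A. Results for Continuous-Time Markov Chains

Throughout, $\overline D=1$. We have $|\mathbb X|,\kappa\le e^{L/2}$, and both $K$ and the number of epochs are at most $L$.

### A.1 Reduction to Positive Data

**Lemma A.1.** *In proving Theorem 4.3, we may assume that $p_t\ge e^{-L}$ for all $t$, and replace Assumption 4.2 by the following bound for the truncated estimates:*
$$\int_\eta^\kappa\mathrm{err}_t\,dt\le\bar\epsilon,\qquad\mathrm{err}_t=\sum_{x,y}p_t(x)Q_{xy}\big(\sqrt{\widehat s_t(x,y)}-\sqrt{s_t(x,y)}\big)^2.$$

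*Proof.* Before truncation, $\mathrm{err}_t\le\mathrm{SE}_t$, because $\log\sqrt r\le\sqrt r-1$. Truncation cannot increase a term with $s_t(x,y)\le\Gamma$. Any other term has $p_t(x)<1/\Gamma$ and is at most $Q_{xy}p_t(y)$ after truncation. Moreover,
$$\sum_yQ_{xy}p_t(y)\le\partial_tp_t(x)+p_t(x),$$
and the right side integrates over $\{t\le\kappa:p_t(x)<1/\Gamma\}$ to at most $(1+\kappa)/\Gamma$.

Now replace $p_t$ by the heat flow $(p_t+\Gamma^{-2})/(1+|\mathbb X|\Gamma^{-2})\ge e^{-L}$. This moves $p_0$ by at most $\eta$ in total variation and preserves Assumption 4.1. Before normalization, it changes $\sqrt{p_t(x)\widehat s_t(x,y)}-\sqrt{p_t(y)}$ by at most $\Gamma^{-1/2}$. The new integrated error is therefore at most $2\epsilon+2|\mathbb X|(1+2\kappa)/\Gamma\le\bar\epsilon$. ∎

We use this reduction until Section C.5. Times after $\kappa$ appear only in the analysis, and there we set $\widehat s=s$.

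### A.2 Entropy and Smoothing

Let $I(\mu)=\frac12\sum_{x,y}Q_{xy}\nabla\mu\,\nabla\log\mu=-\langle Q\mu,\log\mu\rangle$. This is the derivative of the Shannon entropy along the heat flow, so
$$\int_0^\infty I(P_r\mu)\,dr\le L.\tag{A.1}$$

**Lemma A.2.** *The norm of $QP_t$ on $\ell^1$ and on $\ell^\infty$ is at most $\min(2,L/t)$. Moreover,*
$$\|Q^2p_t\|_1\le\frac{4L^2}{t^2},\qquad I(p_t)\le\frac{L^2}t,\qquad\langle p_t,|Qf_t|\rangle\le\frac{2L^2}t .$$
*For $t\ge\theta$ and $\Xi\ge2/\theta$,*
$$\sum_x\big(|Qp_t(x)|-\Xi p_t(x)\big)_+\le\frac{16L^2}{\Xi\theta^2}.\tag{A.2}$$

*Proof.* Let $|g|\le1$, $\mu_r=P_r(a,\cdot)$ and $g_r=P_{t-r}g$. For $0<r<t$, we have $QP_tg(a)=-\frac12\sum Q_{xy}\nabla\mu_r\nabla g_r$. The logarithmic mean is at most the arithmetic mean, so Cauchy–Schwarz gives
$$|QP_tg(a)|^2\le I(\mu_r)\sum_{x,y}\mu_r(x)Q_{xy}(\nabla g_r)^2 .$$
The first factor integrates over $r$ to at most $L$, and the second to $\mathrm{Var}_{\mu_t}(g)\le1$. Hence $t|QP_tg(a)|\le\sqrt L\le L$. Symmetry gives the $\ell^1$ bound, and $\|Q\|\le2$.

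The next three bounds follow from $Q^2P_t=(QP_{t/2})^2$, from $|f_t|\le L$, and from the fact that $Qp_t/p_t-Qf_t$ is nonnegative with $p_t$-mean $I(p_t)$.

Finally, put $r=1/\Xi$. Taylor's formula gives $0\le p_{t\pm r}=p_t\pm rQp_t+\mathcal T_\pm$ with $\|\mathcal T_\pm\|_1\le8r^2L^2/\theta^2$. Thus $(r|Qp_t|-p_t)_+\le|\mathcal T_+|+|\mathcal T_-|$, which proves (A.2). ∎

We will use the elementary inequality
$$(r-2)_+\le2(r\log r-r+1),\qquad r\ge0.\tag{A.3}$$

**Lemma A.3.** *Let $\theta/2\le\tau\le t\le t'$.*

1. *The event $p_t(X_t)>3p_{t'}(X_{t'})$ has probability $\lesssim L^2(t'-t)/\theta$. Off this event, the law of $(X_{t'},X_t)$ is at most three times the **free law** $p_{t'}(a)P_{t'-t}(a,b)$.*
2. *The function $A=f_t-P_{t-\tau}f_\tau$ is nonnegative, and $\langle p_{t'},A\rangle\lesssim L^2(t'-\tau)/\theta$.*

*Proof.* The true law has density $F=p_t(b)/p_{t'}(a)$ with respect to the free law. By (A.3),
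$$\mathbb E_{\rm free}[F;F>3]\le6\,\mathbb E_{\rm free}[F\log F]=6\int_t^{t'}I(p_r)\,dr,$$
which proves part 1.

Jensen's inequality gives $A\ge0$. Since entropy increases along the flow,
$$\langle p_{t'},A\rangle\le L\|p_{t'}-p_t\|_1+L\|p_{t'+t-\tau}-p_\tau\|_1 .$$
Lemma A.2 completes the proof. ∎

### A.3 Path Functionals

Define
$$d_\alpha(x,y;z)=\min\Big\{1,\Big|1-\sqrt{P_\alpha(y,z)/P_\alpha(x,z)}\Big|\Big\},\qquad q_\alpha(x,y)=\mathrm{TV}\big(P_\alpha(x,\cdot),P_\alpha(y,\cdot)\big),$$
and write $\|\xi\|_*=(\mathbb E|\xi|^L)^{1/L}$. For a random variable $0\le\gamma\le\omega$, Hölder's inequality and weighted AM–GM give
$$\mathbb E[\gamma\xi]\le\|\xi\|_*\,\omega^{1/L}(\mathbb E\gamma)^{1-1/L}\lesssim\|\xi\|_*\big(\mathbb E\gamma+\omega e^{-L}\big).\tag{A.4}$$

**Lemma A.4.** *Fix $\tau<\tau'$ and let $D_t=\sum_yQ_{X_ty}\,d_{\tau'-t}(X_t,y;X_{\tau'})^2$. For every filtration $(\mathcal G_t)$,*
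$$\Big\|\int_\tau^{\tau'}\mathbb E[D_t\mid\mathcal G_t]\,dt\Big\|_*\lesssim L^2,\qquad\Big\|\int_\tau^{\tau'}\sum_yQ_{X_ty}\,q_{t-\tau}(X_t,y)^2\,dt\Big\|_*\lesssim L^2 .$$

*Proof.* For fixed $z$, the function $\phi_t(x)=P_{\tau'-t}(x,z)$ satisfies
$$(\partial_t+Q)\sqrt{\phi_t}(x)=-\tfrac12\sqrt{\phi_t(x)}\sum_yQ_{xy}\Big(1-\sqrt{\phi_t(y)/\phi_t(x)}\Big)^2 .$$
Hence $\sqrt{\phi_t(X_t)}\exp\big(\frac12\int_\tau^t\sum_yQ_{X_ry}\,d_{\tau'-r}(X_r,y;z)^2dr\big)$ is a supermartingale that starts below one. Let $t\uparrow\tau'$, apply Fatou's lemma, and sum over $z$. This gives $\mathbb E\exp(\frac12\int D_t\,dt)\le|\mathbb X|$, so $\|\int D_t\,dt\|_*\lesssim L$.

For $\xi\ge0$,
$$\mathbb E\Big[\xi\int\mathbb E[D_t\mid\mathcal G_t]\,dt\Big]\le\mathbb E\Big[\sup_t\mathbb E[\xi\mid\mathcal G_t]\int D_t\,dt\Big].$$
Doob's inequality with exponent $L/(L-1)$ has constant $L$. Duality now proves the first bound.

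For the second, note that $q_\alpha(x,y)^2\le4\sum_zP_\alpha(x,z)d_\alpha(x,y;z)^2$. Apply the first bound to the time reversal of the stationary chain, with its natural filtration. The law of $X$ has density at most $|\mathbb X|$ with respect to the stationary law, which increases $\|\cdot\|_*$ by a factor of at most $e$. ∎

### A.4 Change of Measure

**Lemma A.5.** *Let $\mathbb P,\widehat{\mathbb P}$ be the laws of two jump processes on a finite time interval, with a common initial law and bounded rates $\nu,\widehat\nu$ on a finite set of marks. Let $\sigma$ be a stopping time, possibly randomized, with $\sigma=\infty$ if stopping does not occur. Let $\mathcal H$ be the integral up to $\sigma$ of $\sum_{\rm marks}(\sqrt\nu-\sqrt{\widehat\nu})^2$. Then*
$$\mathrm{TV}(\mathbb P,\widehat{\mathbb P})\lesssim\sqrt{\mathbb E_{\mathbb P}\mathcal H}+\mathbb P(\sigma<\infty).$$

*Proof.* Let $\mathbb P'$ use the rate $\nu'=\widehat\nu$ before $\sigma$ on marks with $\widehat\nu/\nu\in[1/4,4]$, and $\nu'=\nu$ otherwise. The change of measure formula for jump processes (cf. Ren et al., 2025, Corollary 3.4) gives
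$$D_{\rm KL}(\mathbb P\|\mathbb P')=\mathbb E_{\mathbb P}\int\sum\big(\nu\log(\nu/\nu')-\nu+\nu'\big)\lesssim\mathbb E_{\mathbb P}\mathcal H .$$
Before $\sigma$, we have $|\nu'-\widehat\nu|\le3(\sqrt\nu-\sqrt{\widehat\nu})^2$. Couple $\mathbb P'$ and $\widehat{\mathbb P}$ through their common jumps, until $\sigma$ or until the integral defining $\mathcal H$ reaches one. The coupling fails with probability at most $4\,\mathbb E_{\mathbb P'}\min(1,\mathcal H)+\mathbb P'(\sigma<\infty)$. Pinsker's inequality transfers both terms to $\mathbb P$. ∎

## Appendix B. Analysis of the Multiscale Learning Scheme

Fix an epoch with $K\ge1$ and put $\omega=5^KL$. Consider all blocks contained in level-0 blocks that meet the epoch. They lie in $[7\theta/8,17\theta/8]$, and at most $2\theta/h_k$ of them have level $k$.

Take one forward trajectory $X$ and give each block $[\tau,\tau+h)$ the anchor $a=X_{\tau+h}$. Run Algorithm 1 once for each block of level at least one, from the top down, with independent randomness. The constraint in Algorithm 1 ensures that $\gamma_k\le\omega$ and that $f_t-g_t^k$ has oscillation at most $5^kL$.

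The *residual* and the *error* of a level-$k$ block are
$$c=f_\tau-g^k_\tau-P_h(f_\tau-g^k_\tau)(a),\qquad\mathcal E=P_h|c|(a).$$
Set $\gamma=0$ at level 0, and define
$$Z_k=\mathbb E\sum_{\text{level-}k\text{ blocks}}(\mathcal E+\gamma/R),$$
where the expectation includes the shift $U$.

### B.1 Accuracy of the Labels

Condition on the inputs to one call of Algorithm 1 with $\Delta>0$. Define
$$G=f_\tau-g^{k-1}_\tau,\qquad Y^\circ=G(W)-G(b),\qquad V=\int_0^hP_r|QG|(b)\,dr,\qquad\Sigma=\mathbb E|Y^\circ|+V.$$
For a function $F$ on edges, let $\mathcal Q(F)=\int_0^h\sum_{x,y}P_r(b,x)Q_{xy}F(x,y)^2dr$. Finally, put
$$\chi(x,y)=\log\frac{\widehat s_\tau(y,x)}{s_\tau(y,x)},\qquad\mathcal S=\mathcal Q\big(\min(1,|\chi|)\big).$$

**Lemma B.1.** *We have $W\sim P_h(b,\cdot)$, and one label costs at most $m'L$ evaluations in expectation. For every $\gamma\ge0$,*
$$\mathbb E\min(\gamma,|Y-Y^\circ|)\le\frac\gamma{100R}+\frac\Sigma R+(1+\gamma)\sqrt{L\mathcal S}.$$

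*Proof.* Under $\mu_r=P_r(b,\cdot)$, the chain has net flux $Q_{xy}(\mu_r(x)-\mu_r(y))$ from $x$ to $y$. Thus $\mu_r$ solves its forward equation and is its law. By $1-v\le\log(1/v)$ and (A.1),
$$\mathbb E\sum_{\rm jumps}\varrho=\int_0^h\sum_{x,y}\mu_r(x)Q_{xy}\varrho_r^2\,dr\le\int_0^hI(\mu_r)\,dr\le L .$$
This bounds the cost. By Cauchy–Schwarz, it also gives
$$\mathbb E\sum_{\rm jumps}|F|\le\sqrt{L\,\mathcal Q(F)}.\tag{B.1}$$

Suppose first that the scores are exact. If $\Sigma=0$, then $G$ is constant and $Y=Y^\circ$. Otherwise, put $\Upsilon=2\cdot10^4R^2L\Sigma$. Let $\Psi(0)=0$, let $\Psi'$ be truncation to $[-\Upsilon,\Upsilon]$, and set $\widetilde G=\Psi'(G-G(b))$. We have
$$\Psi(v)\le\Upsilon|v|,\qquad\Psi(v)-\Psi(u)\ge\Psi'(u)(v-u)+\tfrac12\big(\Psi'(v)-\Psi'(u)\big)^2 .$$
Dynkin's formula for $\Psi(G-G(b))$ under the generator $Q$ therefore gives $\mathcal Q(\nabla\widetilde G)\le2\Upsilon\Sigma$.

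By (B.1) and Markov's inequality, the path reaches $\{|G-G(b)|\ge\Upsilon\}$ with probability at most $\sqrt{2L\Sigma/\Upsilon}=1/(100R)$. If it does not, then
$$Y-Y^\circ=\sum_{\rm jumps}\big(\mathbf 1_{\rm inspected}/\pi-1\big)\nabla\widetilde G .$$
The right side has second moment at most $\mathcal Q(\nabla\widetilde G)/m'\le\Sigma^2/R^2$.

Inexact scores add $-\sum_{\rm inspected}\chi/\pi$ to $Y$. By (B.1), jumps with $|\chi|\le1$ contribute at most $\sqrt{L\mathcal S}$ in mean absolute value. Again by (B.1), a jump with $|\chi|>1$ occurs with probability at most $\sqrt{L\mathcal S}$. ∎

### B.2 One Refinement

Let $c^-$ be the residual of the parent block, and define
$$A=f_\tau-P_\Delta f_{\tau-\Delta},\qquad\bar c=P_{\Delta+h}|c^-|(b),\qquad\mathcal N=\sum_z|c^-(z)|\,P_{\Delta+h}(b,z)\,P_h(r_z-2)_+(b).$$

**Lemma B.2.** *If $\Delta=0$, then $\mathcal E\le2\bar c$ and $\gamma=0$. Otherwise, conditionally on the inputs,*
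$$\mathbb E[\mathcal E+\gamma/R]\lesssim\mathcal N+P_hA(b)+\frac{\bar c+V}R+\omega\sqrt{L\mathcal S}+\omega e^{-L}.$$

*Proof.* Up to an additive constant, $G=P_\Delta c^-+A$. This proves the case $\Delta=0$.

For $\Delta>0$, put $\lambda^*_z=c^-(z)P_{\Delta+h}(b,z)$ and $\lambda^*_0=P_hG(b)-G(b)$. The vector $\lambda^*$ is feasible by the oscillation bound, and $\|\lambda^*\|_1\le\bar c+V$. Direct substitution gives
$$Y^\circ-\psi_{\lambda^*}(W)=\sum_z\lambda_z^*\,(r_z(W)-2)_++A(W)-P_hA(b).$$
Thus the risk $\mathcal R(\lambda)=\mathbb E|Y^\circ-\psi_\lambda(W)|$ satisfies $\mathcal R(\lambda^*)\le\mathcal N+2P_hA(b)$. The decomposition of $G$ also gives $\Sigma\le2(\bar c+P_hA(b)+V)$.

Let $\widehat{\mathcal R}$ be the empirical risk with the actual labels. We use the standard Rademacher bound for $\ell^1$ balls (Bartlett and Mendelson, 2002). For $N$ features bounded by one, it says that the empirical mean of $|Y-\psi_\lambda(W)|-|Y|$ is within $Cv\sqrt{(\log 2N+z)/m}$ of its expectation, uniformly over $\|\lambda\|_1\le v$, with probability at least $1-e^{-z}$. Apply this with $z=2L$ to the $O(L)$ dyadic radii between $e^{-L}$ and $2\omega$.

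Replacing $Y$ by $Y^\circ$ changes this centered loss by at most $2\min(\|\lambda\|_1,|Y-Y^\circ|)$. By Lemma B.1 and the choice of $m$, the following therefore holds for all feasible $\lambda$, with probability at least $1-Ce^{-L}$:
$$\big|\widehat{\mathcal R}(\lambda)-\widehat{\mathcal R}(0)-\mathcal R(\lambda)+\mathcal R(0)\big|\le\frac{\|\lambda\|_1}{2R}+\xi,\qquad\xi=e^{-L}+\frac{2\Sigma}R+4\omega\sqrt{L\mathcal S}.$$
On this event, the minimizer $\lambda$ satisfies
$$\mathcal R(\lambda)+\frac\gamma{2R}\le\mathcal R(\lambda^*)+\frac{3\|\lambda^*\|_1}{2R}+2\xi,$$
and $\mathcal E\le2\mathcal R(\lambda)$. Off the event, use $\mathcal E+\gamma/R\le2\omega$. ∎

### B.3 Summation over Scales

**Proposition B.3.** *For $1\le k\le K$,*
$$Z_k\lesssim L^2\sum_{j<k}Z_j+\omega RL^2\big(1+\sqrt{\bar\epsilon\kappa}\big).$$
*Consequently, $\sum_{k\le K}Z_k\le L^{CK}R\,(1+\sqrt{\bar\epsilon\kappa})$.*

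*Proof.* Fix $U$. Consider a level-$k$ block $[\tau,\tau+h)$ with anchor $b$, whose parent has anchor $a$ and right endpoint $\tau'$. Call the block *bad* if
$$p_{\tau+h}(b)>3p_{\tau'}(a)\qquad\text{or}\qquad p_{\tau+h}(b)>2\min_{0\le r\le h}p_{\tau-r}(b),$$
and *good* otherwise.

*Bad blocks.* The first event has probability $\lesssim RhL^2/\theta$ by Lemma A.3. On the second, $p_{\tau+h}(b)\le2\int_{\tau-h}^{\tau+h}|\partial_tp_t(b)|\,dt$, so it has probability $\lesssim hL/\theta$. Bad blocks thus contribute $\lesssim\omega RL^2$ in total. On good blocks we sum the terms of Lemma B.2.

*The terms $\bar c$ and $\mathcal N$.* Given $a$, the anchor $b$ is independent of the parent's model, by the Markov property. At the cost of a factor three, we may therefore use the free law. We realize it by taking the anchors of the $R$ children to be $b_0=a,b_1,\dots,b_{R-1}$, where $(b_i)$ is a chain with kernel $P_h$.

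Condition on the parent, and let $\mathcal E^-$ be its error. For every child, $\mathbb E_{\rm free}\,\bar c=\mathcal E^-$. The terms $\bar c/R$, together with the single child having $\Delta=0$, thus contribute $O(\mathcal E^-)$.

For each $z$, the process $N_i=P_{(R-i)h}(b_i,z)$ is a martingale with $N_R\in\{0,1\}$. Its successive ratios are the values $r_z(b_{i+1})$ of the corresponding children. By (A.3),
$$\sum_{i<R}\mathbb E\Big[N_i\Big(\frac{N_{i+1}}{N_i}-2\Big)_+\Big]\le2\sum_{i<R}\mathbb E\big[N_{i+1}\log N_{i+1}-N_i\log N_i\big]=2N_0\log\frac1{N_0}.$$
Multiply by $|c^-(z)|$ and sum over $z$, treating separately those $z$ with $P_{Rh}(a,z)<e^{-2L}$. This gives the key estimate
$$\sum_{\rm children}\mathbb E_{\rm free}\,\mathcal N\lesssim L\,\mathcal E^-+\omega e^{-L}.$$

*The term $P_hA(b)$.* Its free expectation is $\langle p_{2\tau'-\tau},A\rangle\lesssim RhL^2/\theta$, by Lemma A.3. These terms sum to $O(RL^2)$.

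*The terms $\mathcal S$ and $V$.* The second condition for goodness implies, for $0\le r\le h$,
$$\mathbb E[P_r(b,x);\text{good}]\le2P_rp_{\tau-r}(x)=2p_\tau(x).$$
Also,
$$p_\tau(x)\min(1,\chi^2)\lesssim p_\tau(x)(e^{\chi/2}-1)^2=p_\tau(y)\big(\sqrt{\widehat s_\tau(y,x)}-\sqrt{s_\tau(y,x)}\big)^2 .$$
Hence $\mathbb E[\mathcal S;\text{good}]\lesssim h\,\mathrm{err}_\tau$. Sum over blocks and average over $U$. Since $h\ge1$, the score errors contribute at most a constant times
$$\omega\sqrt{L/h}\int_{7\theta/8}^{17\theta/8}\sqrt{\mathrm{err}_t}\,dt\lesssim\omega\sqrt{L\bar\epsilon\kappa}.$$

Similarly, when $\Delta>0$, Lemma A.2 gives
$$\mathbb E[V;\text{good}]\lesssim\frac{hL^2}\theta+\sum_{1\le j<k}\frac{hL}{\tau-\tau_j}\,\mathbb E\gamma_j .$$
Within one level-$j$ block, the numbers $\tau-\tau_j$ are distinct positive multiples of $h$. Their coefficients therefore sum to $O(L^2)$, and the terms $V/R$ contribute $\lesssim L^2+L^2\sum_{j<k}Z_j$.

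There are at most $2\theta\le e^L$ blocks, so the terms $\omega e^{-L}$ sum to $O(\omega)$. This proves the recursion. The final bound follows by induction from $Z_0\le2L\theta/h_0\le16RL$. ∎

## Appendix C. Proofs of the Results in Section 4.3

### C.1 Proof Sketch

We compare the frozen chain with an *ideal* frozen chain that uses the true scores. Section C.2 shows that the ideal chain moves $p_t$ in the direction $-Qp_t$, and that the two sets of rates are close. Section C.3 uses Proposition B.3 to show that the ideal chain makes few transitions. Section C.4 controls the effect of freezing time and combines the errors.

### C.2 Approximation Error

Fix $t$ and all auxiliary randomness, and write $p=p_t$. The leap rate of Section 3.3 equals
$$M_k(x)-\mathrm{in}_k(x)+\sum_yQ_{xy}\,w_k^+(y,x)\,\beta_k(x,y).\tag{C.1}$$
The ideal chain replaces $\beta_k$ in (C.1) by $\beta_k^\circ=\big(1-(1-\beta_k)s_t(x,y)\big)_+$, and uses $s=s_t(x,y)$ in (3.1). The law of the destination of a leap is unchanged.

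Let $\mathcal L^*$ be the forward operator of the ideal chain. Let $\mathcal H_t(x)$ be the sum of the squared differences between the square roots of the two chains' rates at $x$. Here a mark consists of the type and the destination of a transition.

**Proposition C.1.**
$$\|\mathcal L^*p+Qp\|_1\le\frac{KI(p)}B,\qquad\langle p,\mathcal H_t\rangle\lesssim\frac{\mathrm{err}_t}\zeta+\frac{KI(p)}B .$$

*Proof.* Let $\Pi(x,y)=Q_{xy}u_k(x,y)/M_k(x)$, with $\Pi(x,\cdot)=0$ if $M_k(x)=0$. Without the positive part in $\beta_k^\circ$, level-$k$ leaps would start from the signed measure $pM_k-(pM_k)\Pi$. Since $\Pi$ is nilpotent, their occupation measure would be $pM_k$. They would thus carry flux $p(x)Q_{xy}u_k(x,y)$ along $(x,y)$.

The bracket in (3.1), multiplied by $p(x)$, is antisymmetric in $(x,y)$, while the $\zeta$-term gives a symmetric flux. The total net flux would therefore be $Q_{xy}(p(y)-p(x))$, which gives $\mathcal L^*p=-Qp$.

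Now restore the positive part. For an edge with $w=w_k^+(y,x)$, it adds the starting mass
$$Q_{xy}\,w\,\big((1-\beta_k)p(y)-p(x)\big)_+\le\frac{Q_{xy}\,p(y)}{4B}\Big(1-\frac{p(x)}{p(y)}\Big)_+^2 .$$
These masses sum to at most $I(p)/(4B)$ for each level. This proves the first claim.

For the second claim, note that $u_k\le1/(4B)$ and $\zeta\le5$. The rate (3.1) is therefore $O(Q_{xy})$-Lipschitz in $s$, and it is at least $\zeta Q_{xy}s$. Hence steps contribute $\lesssim\mathrm{err}_t/\zeta$.

For leaps, subadditivity of $(a,b)\mapsto(\sqrt a-\sqrt b)^2$ lets us compare (C.1) term by term. A term can differ only if $0<\beta_k=Bw<1$. In that case,
$$p(x)\,w\,\big(\sqrt{\beta_k^\circ}-\sqrt{\beta_k}\big)^2\le\frac{p(x)}B\min(1,|s_t(x,y)-1|)^2\lesssim\frac{\nabla p\,\nabla f_t}B .$$
Summing over edges and levels finishes the proof. ∎

### C.3 Number of Transitions

Let $\Lambda_t$ be the total transition rate of the ideal chain, averaged over $x\sim p_t$. Leaps of length zero count as transitions.

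**Proposition C.2.** *In every epoch, $\mathbb E\int_\theta^{2\theta}\Lambda_t\,dt\le J/L$.*

*Proof.* If $K=0$, then $\Lambda_t\lesssim1$ and $\theta<8R$, so the claim holds. Assume $K\ge1$.

*Step 1: a pointwise bound.* Put $\underline p=\min(p(x),p(y))$ and $\iota=\nabla p\,\nabla f_t\ge0$. Then
$$|\nabla p-\underline p\,\nabla f_t|\le\iota,\qquad(1-\beta_k)|w_k||\nabla p|\lesssim\underline p\,w_k^2+\iota .$$
The first inequality is the mean value theorem. For the second, use $(1-\beta_k)|w_k|\le\min(1,|w_k|)$, and distinguish whether $p(x)$ and $p(y)$ are within a factor of two. It follows that
$$\big|p(x)u_k(x,y)-p(y)u_k(y,x)-\underline p\,w_k(x,y)\big|+p(x)\,w_k^+(y,x)\,\beta_k^\circ\lesssim B\,p(x)\,w_k^2+\iota .$$

In the rest of the proof, $\varphi_k$, $\gamma_k$ and $g^K$ belong to the cells of $x$. Write $q_k=q_{t-\tau_k}(x,y)$, and let $\mathrm{cut}_k$ indicate that $y$ lies in a different $k$-cell. We have $|\nabla P_{t-\tau_k}\varphi_k|\le2\gamma_kq_k$, and so
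$$M_k(x)-\mathrm{in}_k(x)\le\Big|\sum_yQ_{xy}w_k(x,y)\Big|\le\gamma_k\|QP_{t-\tau_k}\|+2\gamma_k\sum_yQ_{xy}\,q_k\,\mathrm{cut}_k .$$
Inserting these bounds into (3.1) and (C.1) gives
$$\begin{aligned}\Lambda_t\lesssim{}&\zeta+KI(p)+\sum_{x,y}Q_{xy}\,\underline p\,|\nabla(f_t-g_t^K)|\\&+\sum_{k,x}p(x)\gamma_k\Big[\|QP_{t-\tau_k}\|+\sum_yQ_{xy}\big(B\omega q_k^2+q_k\,\mathrm{cut}_k\big)\Big].\end{aligned}\tag{C.2}$$

For each $t$, the state $x\sim p_t$, its anchors and its corrections have the same joint law as $X_t$ and the corresponding objects of Appendix B. We may therefore integrate in time along the single trajectory used there.

*Step 2: cell boundaries.* When two laws $\mu,\nu$ use the same exponential clocks, both select $z$ with probability
$$\Big(\sum_{z'}\max\Big\{\frac{\mu(z')}{\mu(z)},\frac{\nu(z')}{\nu(z)}\Big\}\Big)^{-1}\ge\frac{\min(\mu(z),\nu(z))}{1+\mathrm{TV}(\mu,\nu)} .$$
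Given that $\mu$ selects $z$, they disagree with probability at most $(1-\nu(z)/\mu(z))_++\mathrm{TV}(\mu,\nu)$.

Apply this to $\mu=\pi_j(\cdot\mid x,a_{j-1})$ and $\nu=\pi_j(\cdot\mid y,a_{j-1})$. Put $\ell_j=P_{\alpha_j}(y,a_j)/P_{\alpha_j}(x,a_j)$ and $d_j=d_{\alpha_j}(x,y;a_j)$, with $\ell_0=1$ and $d_0=0$. Then
$$\nu(a_j)/\mu(a_j)=\ell_j/\ell_{j-1},\qquad(1-\ell_j/\ell_{j-1})_+\le2(d_j+d_{j-1}).$$
The total variation distance is the $\mu$-mean of this positive part. Different levels use independent clocks. By a union bound over the first level of disagreement, the conditional mean $\sigma_k$ of $\mathrm{cut}_k$, given the anchors and corrections of $x$, satisfies
$$\sigma_k^2\lesssim L\sum_{j\le k}\big(d_j^2+\mathbb E[d_j^2\mid X_t,a_{j-1}]\big).$$
For $j=1$, we condition on $X_t$ only.

Apply Lemma A.4 on each ancestor block. Use the full $\sigma$-field for the first term, and the filtration generated by $(X_r)_{r\le t}$ and $a_{j-1}$ for the second. For every level-$k$ block, this gives
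$$\Big\|\int_{\rm block}\sum_yQ_{X_ty}(q_k^2+\sigma_k^2)\,dt\Big\|_*\lesssim L^4 .$$
Also, $\int_{\rm block}\|QP_{t-\tau_k}\|\,dt\lesssim L^2$ by Lemma A.2. Since $\gamma_k$ is constant on the block, (A.4) applies. The second line of (C.2) thus has expected integral $\lesssim B\omega L^4\sum_k(RZ_k+\omega)$.

*Step 3: the final residual.* A level-$K$ block is an interval $[\tau,\tau+1)$. Let $a$, $c$ and $\mathcal E$ be its anchor, residual and error. Up to a constant,
$$f_t-g_t^K=A+P_{t-\tau}c,\qquad A=f_t-P_{t-\tau}f_\tau .$$
By Lemma A.3, the function $A$ contributes at most $2\langle p_t,A\rangle\lesssim L^2/\theta$ to the third term of (C.2).

For $P_{t-\tau}c$, bound $\underline p$ by $p(x)$ and pass to the free law of $(a,x)$. This costs a factor three and an additive $O(\omega L^2/\theta)$. Let $\Pi_0=\mathrm{Id}+Q$, which is a stochastic matrix. Given $a$ and $c$, the free expectation is at most $(P_1+\Pi_0P_1)|c|(a)$. Moreover,
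$$P_1=e^{-1}\sum_{i\ge0}\frac{\Pi_0^i}{i!},\qquad\Pi_0P_1=e^{-1}\sum_{i\ge0}i\,\frac{\Pi_0^i}{i!}.$$
Splitting the second series at $i=2L$ bounds this expectation by $O(L\mathcal E+\omega e^{-L})$. The third term of (C.2) therefore has expected integral $\lesssim LZ_K+\omega L^2$.

Combining the three steps with (A.1) and Proposition B.3 gives
$$\mathbb E\int_\theta^{2\theta}\Lambda_t\,dt\le C\zeta\theta+BR^2L^{CK}\big(1+\sqrt{\bar\epsilon\kappa}\big).$$
Since $K\le\log_R\kappa$ and $\bar\epsilon\kappa\lesssim1+\epsilon\kappa$, this is at most $J/L$ for $C_1$ large. ∎

### C.4 Overall Error Bound

*Proof of Theorem 4.3.* Imagine that all frozen times, shifts, clocks and corrections are drawn in advance, and condition on them. Let the *ideal process* start from $p_\kappa$ and run the ideal frozen chain in each window. We attach a killing time to it, so that its surviving law stays below $\frac32p_t$ in the window with frozen time $t$.

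*The killing rule.* Consider a window $[t'-\delta,t']$. Put $\Xi=L^3/(\eta^2\theta)$, so that $\delta\Xi\le\eta^2/J\le1/2$. Let $v$ be the pointwise truncation of $Qp_t$ to $[-\Xi p_t,\Xi p_t]$, and set
$$\mu_r=p_t+(t'-r-t)\,v,\qquad0\le r\le\delta .$$
Then $\frac12p_t\le\mu_r\le\frac32p_t$.

During the window, kill at rate $(\mathcal L^*\mu_r-\partial_r\mu_r)_+/\mu_r$. Between windows, let a particle at $x$ survive with probability $\min(1,\mu_{\rm new}(x)/\mu_{\rm old}(x))$. At the very beginning and end, use the true marginal as $\mu_{\rm old}$ and $\mu_{\rm new}$, respectively. The family $\mu$ is a supersolution of the killed forward equation, so it dominates the surviving law.

*The killing probability.* By Proposition C.1,
$$\|\mathcal L^*\mu_r-\partial_r\mu_r\|_1\le\frac{KI(p_t)}B+\|Qp_t-v\|_1+2\delta\Xi\Lambda_t .$$
At either end of the window, $\mu$ is within $\delta\|Qp_t-v\|_1+4\delta^2L^2/\theta^2$ of the true marginal in $\ell^1$. The probability of killing is thus at most a constant times
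$$\sum_{\rm windows}\Big(\frac{\delta KI(p_t)}B+\delta\|Qp_t-v\|_1+\frac{\eta^2}J\,\delta\Lambda_t+\frac{\delta^2L^2}{\theta^2}\Big).$$
Averaging over the frozen times turns these sums into integrals. Each of the four terms has expectation $O(\eta^2)$, by (A.1), (A.2), Proposition C.2 and the choice of $n$, respectively.

Consequently, on average over the auxiliary randomness, the ideal output is within $O(\eta^2)$ of $p_{\theta_*}$, where $\theta_*<2\eta$ is the final time. Also, $\mathrm{TV}(p_{\theta_*},p_0)\le2\eta$, because all exit rates are at most one.

*Comparison with the algorithm.* Before killing, the ideal process makes at most $\frac32J$ transitions in expectation. It therefore exceeds $J/\eta$ transitions with probability $O(\eta)$. By Proposition C.1, its expected integral of $\mathcal H_t$ before killing is
$$\lesssim\bar\epsilon/\zeta+L^2/B\lesssim\eta^2 .$$
Apply Lemma A.5 and average with Jensen's inequality. The marked path of the algorithm without the cap, started from $p_\kappa$, is then within $O(\eta)$ of the ideal path in total variation. The cap and the uniform initialization each add $O(\eta)$. This proves the error bound.

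*Cost.* Rates are computed at most $Ln+J/\eta$ times. By Lemma B.1, each computation costs at most $1+Kmm'L\lesssim R^6L^4$ evaluations in conditional expectation. The total is at most
$$\eta^{-6}R^8L^{C(1+\log_R\kappa)}(1+\epsilon\kappa).$$
The choice of $R$ gives the stated bound. ∎

### C.5 Lower Bound

*Proof of Theorem 4.4.* Put $w=C'\log(1/\eta)/\kappa$ for a large absolute constant $C'$, and let $M=\lfloor\epsilon/(2w)\rfloor$. The hypothesis lets us assume $M\ge16$, so $w\le1/2$.

Take hub states $v_1,\dots,v_M$, joined pairwise at rate $1/(2M)$. Attach a leaf $z_i$ to each $v_i$ at rate $w$. Then $|\mathbb X|=2M\le\kappa$, and all exit rates are at most one.

*Mixing.* The chain switches between hub and leaf at rate $w$. While it is in the hub, its index is resampled uniformly at rate $1/2$. Every time interval of length $2/w$ contains a resampling with probability bounded below. The distance to uniformity is therefore at most $Ce^{-wt/C}$, which gives Assumption 4.1.

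*The instances.* For $j\in[M]$, let $p_0=\frac12\delta_{z_j}+\frac12\mathrm{Unif}(\mathbb X)$, so that $p_t\ge1/(4M)$. Use the exact score, except that $\widehat s_t(v_i,v_j)=1$ for $i\ne j$.

For $i\ne j$, put $\alpha=p_t(z_j)-p_t(z_i)$ and $\beta=p_t(v_j)-p_t(v_i)$. Then
$$\dot\alpha=-w(\alpha-\beta),\qquad\dot\beta=w(\alpha-\beta)-\beta/2,\qquad\alpha(0)=\tfrac12,\quad\beta(0)=0 .$$
Both functions are nonnegative, and $\dot\alpha+\dot\beta=-\beta/2$. It follows that $\int_0^\infty\beta\,dt\le1$ and $\alpha\le1/2$, and hence $\beta\le w$. Since $s\log s-s+1\le(s-1)^2$,
$$\int_0^\infty\mathrm{SE}_t\,dt\le2M\int_0^\infty\beta^2\,dt\le2Mw\le\epsilon .$$

*Indistinguishability.* By symmetry, the answers at $v_i$ and $z_i$ are the same for all $j\ne i$. These common answers define a reference oracle.

Suppose that a sampler uses at most $N$ expected evaluations on each instance. Choose $j$ uniformly, and couple the sampler's run with its run on the reference oracle. The two runs agree until index $j$ is queried. In the reference run, truncated after $8N$ evaluations, a query or the output has index $j$ with probability at most $(8N+1)/M$. The actual run exceeds $8N$ evaluations with probability at most $1/8$.

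An accurate sampler outputs $z_j$ with probability at least $1/4$. Hence $1/4\le1/8+(8N+1)/M$, which gives $N\ge M/128$. ∎
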